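# Statistical and Computational Limits of Density Estimation for Local Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

With a binary instrument and no defiers, the density of a potential outcome among compliers is identifiable. We study how accurately it can be estimated when the nuisance functions are rough. All dimensions are fixed, and overlap and the share of compliers are bounded below. The smoothness indices are known: the joint density of the instrument and covariates is $\alpha$-Hölder, the outcome law is $\beta$-Hölder in the covariates with $\beta\le\alpha$, and the target is $\gamma$-Hölder.

In this model we determine the minimax rate in $L_r$ for every $1\le r\le\infty$, up to logarithmic factors. The optimal estimator uses exhaustive search, so we also give a polynomial-time estimator. On an explicit range of smoothness indices, and for all sufficiently large finite $r$, its rate is slower by a power of the sample size. We prove that on this range no polynomial-time estimator has a better exponent, unless the planted dense subgraph recovery conjecture fails. On one boundary of the range, the planted clique conjecture suffices. Under that conjecture, even a twice differentiable density of a single outcome can have a minimax rate that no efficient method attains.

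## 1 Introduction

Participants in a study often do not take the treatment they are assigned. If the assignment $Z$ is a valid instrument for the treatment $X$ given covariates $W$, and nobody acts against it, then the outcome distribution among compliers is identifiable [1, 10]. Jung, Tian and Bareinboim [11] proposed to estimate its density, which they call the *local treatment effect (LTE) density*. They gave kernel-smoothing and model-based estimators built on double/debiased machine learning (DML). For the kernel estimator, they derive the usual nonparametric rate when the nuisance estimates converge fast enough.

This leaves open what any method can achieve when the nuisances are hard to learn. For a directly observed sample, kernel smoothing is optimal over a Hölder class, and the exponent is the same in every $L_r$ norm. One might expect the same here, after enough bias correction. We show that this expectation fails.

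The reason is that confounding at different outcome values has a common source. When the covariates affect several outcome values in the same way, pairs of units with nearly equal covariates reveal it. The bias corrections at those values can then be pooled, however far apart the values are. Finding which values to pool amounts to finding a dense subgraph, and large $r$ makes small subgraphs matter.

Our results hold in the Hölder model of Sec. 2, which requires $\alpha\ge\beta$ and an instrument that is not weak.

1. We find the minimax $L_r$ rate for all $r$, up to logarithms (Thms. 1 and 2).
2. We give a polynomial-time estimator that attains this rate for $r\le2$ and $r=\infty$, and we bound its risk for all $r$ (Thm. 1).
3. We reduce planted dense subgraph recovery to LTE density estimation (Thm. 3). The reduction needs rough nuisances, $\gamma>d/2$ and $0<(\alpha-\beta)/(\alpha+\beta)\le d/(2\gamma)$, where $d$ is the outcome dimension. If the graph problem is hard, then on this range our polynomial-time exponent is optimal, and it is worse than the minimax exponent for all large finite $r$.

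### 1.1 Related work

**Causal density estimation.** Debiased density estimators under ignorability appear in [13, 15, 18], and estimators for compliers in [6, 11]. The debiased estimators reach the usual rates under conditions on the nuisance errors. Our main interest is the regime where those rates can be unattainable.

**Rough nuisances.** Robins and coauthors developed higher-order estimators and lower bounds for average effects [21, 22, 23], following work on integral functionals [3]. Conditional average effects are treated pointwise in [12] and globally in [17]. The role of the covariate density is studied in [9]. Our rate for $r=\infty$ has the same form as the pointwise rate in [12], and one term of our $L_2$ rate is the rate for averages in [22]. Our expansion follows [21, 23], with the truncation of [14] and the repeated sample splitting of [20]. Our hard distributions adapt those of [12, 22].

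**Computational lower bounds.** Reductions from planted clique are established for sparse principal components and related problems [2, 4, 8]. We use the rejection-kernel idea of [4, 8]. Graphon estimation, where the design points are latent, also shows evidence of a computational barrier [19]. We know of no earlier gap for a Hölder density of fixed dimension with observed covariates.

**Other tools.** Learning confounding directions from many outcomes is familiar from surrogate variable analysis [16]. We also use truncated means [5], minimum-distance selection [26] and the perceptron covering argument of [27].

## 2 LTE estimation – Problem setup

We observe $n$ independent copies of $(W,Z,X,Y)$, with $W\in[0,1]^D$, $Y\in[0,1]^d$ and binary $Z,X$. Let $C$ be the event $\{X_{Z=0}=0,\ X_{Z=1}=1\}$. The target $\psi$ is the density of $Y_{X=1}$ given $C$. The untreated outcome is covered by relabeling $Z$ and $X$. The nuisances are

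$$u_z(w)=p(z,w),\qquad f=u_0+u_1,\qquad \theta_z(w,y)=p(X=1,y\mid z,w).$$

Fix $L\ge4$. A function is *$\alpha$-smooth* if its derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $L$, and those of the top order are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$.

**Assumption 1 (Monotone instrument).** $Y_{x,z}=Y_x$, the instrument is independent of the potential treatments and outcomes given $W$, and $X_{Z=1}\ge X_{Z=0}$.

**Assumption 2 (Positivity).** $u_0,u_1\ge1/L$ and $P(C)\ge1/L$.

**Assumption 3 (Smoothness).** Each $u_z$ is $\alpha$-smooth, each $\theta_z(\cdot,y)$ is $\beta$-smooth, and $\psi$ is $\gamma$-smooth. Here $\alpha\ge\beta>0$ and $\gamma>0$.

As in [11], the nuisances need not be smooth in $y$. Let $\mathcal P$ be the resulting model. By [1, 10],

$$\Psi(y):=P(C)\psi(y)=\int\{\theta_1(w,y)-\theta_0(w,y)\}f(w)\,dw .$$

The risk of an estimator is $\mathfrak R_r(\hat\psi)=\sup_{P\in\mathcal P}\mathbb E_P\|\hat\psi-\psi\|_{L_r}$.

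**Rates.** Put

$$a=\frac\alpha D,\quad b=\frac\beta D,\quad s=a+b,\quad g=\frac\gamma d,\quad \chi=\frac{\alpha-\beta}{\alpha+\beta},$$

$$\epsilon_2=\max\Big\{n^{-\frac g{2g+1}},\ n^{-\frac{2s}{1+2s}},\ n^{-\frac{2s}{1+4b+s/g}}\Big\},\qquad \epsilon_\infty=\max\Big\{n^{-\frac g{2g+1}},\ n^{-\frac{2s}{1+2s+s/g}}\Big\}.$$

Always $\epsilon_2\le\epsilon_\infty$. We call the nuisances *rough* if $s<g/(2g+1)$. Otherwise both quantities equal the usual rate $n^{-g/(2g+1)}$.

**Conventions.** Constants and estimators may depend on $(\alpha,\beta,\gamma,d,D,L)$, and $n$ is large. We write $\lesssim$ for an inequality up to a constant, and $\lessapprox$ for one up to a power of $\log n$. "With high probability" means with probability at least $1-n^{-2}\log^{O(1)}n$. An estimator is *polynomial-time* if $\hat\psi(y)$ can be evaluated with $n^{O(1)}$ arithmetic operations and random draws. The proofs are in Appendix A.

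## 3 Multiscale approach

We first fix a tolerance $t\in[\epsilon_2,\epsilon_\infty]$ and estimate $\Psi$ to within about $t$ on most of its domain. Section 3.1 combines the tolerances.

Divide $[0,1]^d$ into $J_0\asymp t^{-1/g}$ equal dyadic cubes. On each cube, take a basis of the polynomials of degree at most $\lceil\gamma\rceil$, orthonormal for the uniform probability on that cube. This gives bounded functions $\phi_1,\dots,\phi_J$ with $J\asymp J_0$. Define

$$\Xi=\big(J_0X\phi_j(Y)\big)_{j\le J},\qquad \mu_z(w)=\mathbb E[\Xi\mid z,w],\qquad \nu_z=\int\mu_zf .$$

The function $\sum_j(\nu_1-\nu_0)_j\phi_j$ is the projection of $\Psi$, so it is uniformly within $O(t)$ of $\Psi$. It remains to estimate $\nu_z$ for each $z$.

We correct for confounding on covariate grids with $k$ cubes, where $k$ is a power of $2^D$. Set

$$K=t^{-1/s},\qquad k_*=n^2t^{2+1/g},\qquad \eta_k=t\sqrt{k/k_*}\asymp\sqrt{Jk}/n .$$

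Corrections with $k>K$ are negligible, and those with $k\le k_*$ can be estimated one coordinate at a time. Let $\mathcal K$ be the set of remaining levels, $k_*<k\le K$.

**Lemma 1 (Higher-order debiasing).** *There are deterministic vectors $v_k\in\mathbb R^J$, $k\in\mathcal K$, with the following properties.*

*(i) A polynomial-time statistic estimates $\nu_z-\sum_{k\in\mathcal K}v_k$ with error $\lessapprox t$ in every coordinate, with high probability.*

*(ii) For each $k\in\mathcal K$, $h\in\mathbb R^J$ and $Q\ge1$, there is a polynomial-time statistic with $|\hat T_k(h,Q)-h^\top v_k|\lesssim\eta_k\|h\|_2\sqrt Q$ with probability at least $1-2e^{-Q}$.*

Since $\eta_k>t$ on $\mathcal K$, the coordinates of $v_k$ have to be pooled. For an integer $1\le S\le J$, let

$$\mathcal H_S=\{h:\|h\|_1\le1,\ \|h\|_\infty\le1/S\},$$

$$\|v\|_{(S)}=\max_{h\in\mathcal H_S}h^\top v,\qquad \|E\|_{(S)}=\max_{h,h'\in\mathcal H_S}h^\top Eh' .$$

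The vector norm is the average of the $S$ largest absolute entries.

**Lemma 2 (Outcome covariance).** *Fix $k\in\mathcal K$ and write $A=k^{-a}$, $B=k^{-b}$, $\eta=\eta_k$. There are a matrix $\Sigma\succeq0$, a vector $v^\circ$ and a known constant $C_1$ such that*

$$\Sigma_{jj}\le C_1^2B^2,\qquad |h^\top v^\circ|\le C_1A\sqrt{h^\top\Sigma h}\ \text{ for all }h,\qquad \|v_k-v^\circ\|_\infty\lesssim A^2 .$$

*There is also a polynomial-time statistic $\tilde\Sigma$, independent of those in Lemma 1, such that for each $S$, with high probability,*

$$\|\tilde\Sigma-\Sigma\|_{\rm op}\lessapprox J\eta,\qquad \|\tilde\Sigma-\Sigma\|_{(S)}\lessapprox\eta\sqrt{J/S}+\eta^2J/S .$$

Thus $v_k$ lies near an ellipsoid that can be learned from the data. Our two estimators learn it in different norms. Let $\mathcal M$ be the set of positive semidefinite matrices with diagonal entries at most $C_1^2B^2$. Put

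$$U(t)=\frac K{n^2t^2},\qquad V(t)=\frac{k^{-2a}\eta_k}{t^2}\ \text{ evaluated at }\ k=\begin{cases}K,&a\le1/4,\\ k_*,&a>1/4.\end{cases}$$

**Definition 1 (Ridge correction).** Choose $\hat\Sigma\in\mathcal M$ to minimize $\|\hat\Sigma-\tilde\Sigma\|_{\rm op}$, to within $1/n$. This is a semidefinite program. Let $F=\hat\Sigma(\hat\Sigma+\tau I)^{-1}$ with $\tau=\eta^2B^2/t^2$. Estimate the $j$th entry of $v_k$ by $\hat T_k(F_j,10\log n)$, where $F_j$ is the $j$th column of $F$.

**Definition 2 (Exhaustive correction).** Let $S=\min\{J,\lceil J(U+V^2)\rceil\}$.

1. Choose $\hat\Sigma\in\mathcal M$ to minimize $\|\hat\Sigma-\tilde\Sigma\|_{(S)}$.
2. Take a $t$-cover $\mathcal L$, in the maximum norm, of $\mathcal E=\{C_1A\hat\Sigma^{1/2}p:\|p\|_2\le1\}$, with $\log|\mathcal L|\lessapprox(AB/t)^2$. The proof of Lemma 3 constructs one.
3. For each pair $e,e'\in\mathcal L$, choose $h\in\mathcal H_S$ with $h^\top(e-e')=\|e-e'\|_{(S)}$.
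4. With $Q=2\log|\mathcal L|+10\log n$, output the $e\in\mathcal L$ that minimizes the maximum of $|h^\top e-\hat T_k(h,Q)|$ over the chosen vectors $h$.

Adding either family of corrections to the statistic of Lemma 1(i) gives $\hat\nu_z$. Set $\hat\Psi_t=\sum_j(\hat\nu_1-\hat\nu_0)_j\phi_j$.

### 3.1 Asymptotic convergence

**Lemma 3 (Size of the error set).** *There is a known $\ell_n=\log^{O(1)}n$ for which the following holds with high probability. The set $\{y:|\hat\Psi_t(y)-\Psi(y)|>\ell_nt\}$ has volume $\lessapprox U(t)+V(t)$ under the ridge correction, and volume $\lessapprox U(t)+V(t)^2$ under the exhaustive correction. For $t=\epsilon_\infty$ it is empty.*

Let $t_i=\max\{2^{-i}\epsilon_\infty,\epsilon_2\}$, stopping on reaching $\epsilon_2$. Start with $\tilde\Psi_0=\hat\Psi_{t_0}$. Let $\tilde\Psi_i(y)$ be the point nearest to $\hat\Psi_{t_i}(y)$ in the interval $\tilde\Psi_{i-1}(y)\pm\ell_nt_{i-1}$. Truncate the last function to $[0,L]$ and divide it by its integral. If that integral is below $1/(2L)$, return the uniform density instead.

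We call the result **RLTE** when it uses ridge corrections and **ELTE** when it uses exhaustive corrections. Neither depends on $r$.

**Theorem 1 (Convergence rates).** *Under Assumptions 1–3, for every $1\le r\le\infty$,*

$$\mathfrak R_r(\mathrm{ELTE})\lessapprox\epsilon_2+\epsilon_\infty^{\,1+\min\{2\chi,\,1/g\}/r},\qquad \mathfrak R_r(\mathrm{RLTE})\lessapprox\epsilon_2+\epsilon_\infty^{\,1+\min\{\chi,\,1/g\}/r}.$$

*RLTE is polynomial-time. The first bound is of order $\epsilon_2$ for $r\le4$, and so is the second for $r\le2$.*

## 4 Lower bounds

### 4.1 Statistical limit

**Theorem 2 (Minimax rate).** *Under Assumptions 1–3, for every $1\le r\le\infty$,*

$$\inf_{\hat\psi}\mathfrak R_r(\hat\psi)\gtrsim\epsilon_2+\epsilon_\infty^{\,1+\min\{2\chi,\,1/g\}/r}.$$

*Hence ELTE is minimax optimal up to logarithms, for all $r$ at once.*

Pooling distant outcome values is necessary. Call an estimator *$h_n$-local* if $\hat\psi(y)$ can be computed after erasing each $Y_i$ with $\|Y_i-y\|_\infty>h_n$. The kernel estimator of [11] is local when its kernel has compact support and its outcome nuisance is fitted by regressing the kernel values at $y$, whatever the regression method.

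**Corollary 1 (Local estimators).** *If $h_n\lesssim\epsilon_\infty^{1/\gamma}$, every $h_n$-local estimator has $\mathfrak R_1(\hat\psi)\gtrsim\epsilon_\infty$. With rough nuisances and $\alpha>\beta$, this exceeds the minimax $L_1$ rate by a power of $n$.*

### 4.2 Computational limit

The bounds of Thm. 1 differ only in that $2\chi$ is replaced by $\chi$. We now relate this difference to a standard hardness assumption.

**Conjecture PDS($\zeta$) (Planted dense subgraph recovery), for $0<\zeta\le1/2$.** *Fix any $\delta\in(0,1/2)$. Among $M$ vertices, choose a uniformly random set $\mathcal S$ of size $S=\lfloor M^{1-\zeta-\delta}\rfloor$. Draw edges independently, with probability $\frac12+\frac12M^{\zeta-1/2}$ inside $\mathcal S$ and $\frac12$ elsewhere. Then no randomized polynomial-time algorithm finds $\hat{\mathcal S}$ with $|\hat{\mathcal S}\triangle\mathcal S|\le S/10$ with probability tending to one.*

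The conjecture says that recovery is hard polynomially below the spectral threshold. See [4, 7, 8] for its forms and [24] for evidence from low-degree polynomials. PDS($1/2$) is the planted clique conjecture for cliques of size $M^{1/2-\delta}$. Indeed, one completes $\hat{\mathcal S}$ to the clique by taking the vertices with at least $3S/4$ neighbors in it.

**Theorem 3 (Reduction).** *Suppose that*

$$s<\frac g{2g+1},\qquad g>\frac12,\qquad 0<\chi\le\frac1{2g}.\tag{1}$$

*Let $1\le r<\infty$. If a polynomial-time estimator has $\mathfrak R_r(\hat\psi)=O(n^{-c}\epsilon_\infty^{1+\chi/r})$ for some $c>0$, then PDS($g\chi$) is false.*

Write $\epsilon_2=n^{-e_2}$ and $\epsilon_\infty=n^{-e_\infty}$. Under (1) we have $e_2>e_\infty$, and Thms. 1–3 combine as follows.

**Corollary 2 (Statistical–computational gap).** *Assume (1) and PDS($g\chi$). The optimal exponent of $1/n$ in the $L_r$ risk is*

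$$\min\{e_2,\ e_\infty(1+2\chi/r)\}\quad\text{over all estimators},$$

$$\min\{e_2,\ e_\infty(1+\chi/r)\}\quad\text{over polynomial-time estimators}.$$

*These differ exactly when $\chi e_\infty/(e_2-e_\infty)<r<\infty$.*

The results also hold in the submodel $X=Z$, where $\psi$ is a counterfactual density under ignorability (Remark A.1).

## 5 Illustration

Take a scalar outcome with $\gamma=2$, five covariates, $\alpha=1$ and $\beta=3/5$. Then (1) holds with $g\chi=1/2$, so only the planted clique conjecture is needed. Up to factors $n^{o(1)}$, the rates are:

| Loss | Minimax rate | Best polynomial-time rate |
|---|---|---|
| $L_1$, $L_2$ | $n^{-16/41}$ | $n^{-16/41}$ |
| $L_4$ | $n^{-16/41}$ | $n^{-17/45}$ |
| $L_8$ | $n^{-17/45}$ | $n^{-11/30}$ |
| $L_\infty$ | $n^{-16/45}$ | $n^{-16/45}$ |

A direct sample of compliers would give $n^{-2/5}$ in every row.

## 6 Conclusion

We determined the minimax $L_r$ rates for the LTE density, up to logarithms, in a Hölder model with $\alpha\ge\beta$. Under (1) and a standard conjecture, we also determined the best polynomial-time exponents. There is no gap when $\chi=0$ or $\chi\ge1/g$. For other parameters outside (1), our bounds do not settle the polynomial-time exponent for every $r$.

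The estimators use known smoothness indices and a smooth covariate density. They are designed to establish rates, and we have not tested them numerically. Adaptation and the case $\alpha<\beta$ are not treated.

# Appendix

## A Proofs

### A.1 Proofs for Sec. 3

**Notation.** We use a bounded number of independent samples, called *folds*, each of Poisson($n$) size. They can be extracted from $O(n)$ observations, except with exponentially small probability. This affects only constants.

Fix $z$ and write $u=u_z$, $\mu=\mu_z$ and $q=u\mu$. Since $\alpha\ge\beta$, each coordinate of $q$ has bounded $\beta$-Hölder norm. Also,

$$\|\Xi\|_1\lesssim J,\qquad \mathbb E[(h^\top\Xi)^2\mid Z,W]\lesssim J\|h\|_2^2.\tag{A.1}$$

The condition $t\ge\epsilon_2$ is equivalent to

$$k_*\ge n,\qquad K\le n^2t^2,\qquad K\le k_*K^{2(a-b)}.\tag{A.2}$$

The last inequality can be written $t^{-1/g}K^{1+4b}\le n^2$, so $\eta_k\le1$ for $k\le K$. We also have $t\ge n^{-1/2}$. Remainders for vectors are meant coordinatewise.

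#### Proof of Lemma 1

**Step 1: Expansion.** Take a dyadic grid of $m\asymp n^{1-\kappa}$ *base cubes*, where $\kappa>0$ is a sufficiently small constant. Let $\bar\alpha=\lceil\alpha\rceil$. Let $\Pi_k$ be the Lebesgue projection onto piecewise polynomials of degree at most $2\bar\alpha$ on the grid with $k$ cubes. For $k>m$, put $\Delta_k=\Pi_k-\Pi_{k/2^D}$. The cubes of the coarser of these two grids are the *parents* at level $k$.

Let $\bar u=\Pi_mu$ and $\bar f=\Pi_mf$, so that $1/(2L)\le\bar u\le2L$. Let $\bar q$ be the projection of $q$ onto piecewise polynomials of degree at most $\bar\alpha$ on the base grid. Define

$$\bar\mu=\frac{\bar q}{\bar u},\qquad \tilde q=q-u\bar\mu,\qquad G_k=\frac{\Delta_kf}{\bar u}-\frac{\bar f\,\Delta_ku}{\bar u^2},\qquad G_k'=\frac{\Delta_ku}{\bar u}.$$

Uniformly, $\tilde q=O(m^{-b})$ and $G_k,G_k'=O(k^{-a})$. We have the identities

$$\nu_z=\int f\bar\mu+\int\frac fu\,\tilde q,\qquad \frac fu=\frac{\bar f}{\bar u}+\frac{\sum_kG_k}{1+\sum_kG_k'}.$$

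Expanding the denominator gives

$$\nu_z=\int f\bar\mu+\int\frac{\bar f}{\bar u}\tilde q+\sum_{k>m}\int G_k\tilde q-\sum_{k,l>m}\int G_kG_l'\tilde q+O(m^{-3a-b}).\tag{A.3}$$

**Step 2: The single sum.** Let $\mathcal D_k$ consist of the piecewise polynomials of degree at most $3\bar\alpha$ on grid $k$ that are orthogonal, on each parent, to all polynomials of degree at most $\bar\alpha$. We claim that

$$\int G_k\tilde q=\int\Upsilon_kq+O(k^{-2a})\quad\text{for some }\Upsilon_k\in\mathcal D_k\text{ with }\|\Upsilon_k\|_\infty\lesssim k^{-a}.\tag{A.4}$$

On a base cube, $\bar u$ differs from the Taylor polynomial of $u$ by a polynomial of size $O(m^{-a})$. The derivatives of order $i$ of this difference are $O(m^{(i-\alpha)/D})$. So $\bar u$ has bounded $\alpha$-Hölder norm on each base cube, and so does $\bar f$.

Hence $G_k$ is a sum of two terms $c\Delta$, where $\Delta\in\{\Delta_kf,\Delta_ku\}$ and both $c$ and $cu/\bar u$ have bounded $\alpha$-Hölder norm on base cubes. Write

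$$\int c\Delta\,\tilde q=\int c\Delta\,q-\int(cu/\bar u)\Delta\,\bar q .$$

On each parent, replace $c$ and $cu/\bar u$ by their Taylor polynomials. The error is $O(k^{-2a})$. The function $\Delta$ is orthogonal to polynomials of degree at most $2\bar\alpha$ on parents. So the second integral becomes zero, and the weight in the first belongs to $\mathcal D_k$. This proves (A.4).

Subtracting a Taylor polynomial from $q$ on each parent now gives $\int G_k\tilde q=O(k^{-s})$.

**Step 3: Truncation.** In (A.3), keep the single terms with $k\le K$ and the pairs with $(kl)^{-a}m^{-b}\ge t$. The omitted terms sum to $O(t\log n)$. For small $\kappa$, the remainder satisfies $m^{-3a-b}\le m^{-2s}\le n^{-2s/(1+2s)}\le t$.

Every retained pair satisfies

$$kl/m^2\lesssim k_*/n.\tag{A.5}$$

If $a>1/4$, no pair is retained, since $m^{-2a-b}\le n^{-1/2}\le t$ for small $\kappa$. If $a\le1/4$, then $2a(a-b)+b\le s/2$, and (A.2) gives

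$$\frac{kl}{m^2}\le\Big(\frac{m^{-2a-b}}t\Big)^{1/a}\lesssim n^{3\kappa}\frac Kn\Big(\frac{K^b}{n^s}\Big)^{1/a}\le n^{3\kappa}\frac{k_*}n\Big(\frac{\sqrt K}n\Big)^{s/a}\le n^{3\kappa}t\,\frac{k_*}n .$$

Since $t\le\epsilon_\infty$, this proves (A.5) for small $\kappa$.

**Step 4: Estimating the factors.** Say that a random function $G$ has *cost* $\Lambda\ge1$ if

$$\sup_w|\mathbb EG(w)|\lesssim1,\qquad\sup_w\mathbb EG(w)^2\lesssim\Lambda,\qquad\iint|\mathrm{Cov}(G(w),G(w'))|\,dw\,dw'\lesssim\Lambda/n .$$

For independent functions, costs add under sums and multiply under products. The latter follows from

$$\begin{aligned}\mathrm{Cov}(GH(w),GH(w'))={}&\mathrm{Cov}(G(w),G(w'))\,\mathbb E[H(w)H(w')]\\&+\mathbb EG(w)\,\mathbb EG(w')\,\mathrm{Cov}(H(w),H(w')).\end{aligned}$$

Each projection or difference of projections above has a kernel $\mathsf K$. At resolution $k$, this kernel is $O(k)$ and vanishes unless its arguments share a cube of volume $O(1/k)$. If $\mathbb E[\xi^2\mid W]\lesssim1$, the function $n^{-1}\sum_i\mathsf K(w,W_i)\xi_i$ has covariance $n^{-1}\mathbb E[\mathsf K(w,W)\mathsf K(w',W)\xi^2]$. Its cost is therefore $\max(1,k/n)$.

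Taking $\xi=1$ or $\xi=\mathbb 1_z(Z)$ gives unbiased estimates of $\bar f$, $\bar u$, $\Delta_kf$ and $\Delta_ku$. Taking $\xi=\mathbb 1_z(Z)\Xi$ gives an unbiased estimate $\hat q$ of $\bar q$. By (A.1), $h^\top\hat q$ has cost 1 when $J\|h\|_2^2=1$.

To estimate $1/\bar u$, take independent estimates $\hat u_0,\hat u_1,\dots$ of $\bar u$, and truncate $\hat u_0$ to $[1/(2L),2L]$. For a constant integer $i_0\ge4/\kappa$, put

$$\hat R=\sum_{i=0}^{i_0-1}\hat u_0^{-i-1}\prod_{j=1}^i(\hat u_0-\hat u_j).\qquad\text{Then}\quad\mathbb E[\hat R\mid\hat u_0]=\frac{1-(1-\bar u/\hat u_0)^{i_0}}{\bar u}.$$

Before truncation, the $i$th cumulant of $\hat u_j(w)$ is $O((m/n)^{i-1})$. Thus $\mathbb E|\hat u_j-\bar u|^i\lesssim(m/n)^{i/2}$ for each fixed $i$. It follows that $\mathbb E\hat R=1/\bar u+O(n^{-2})$ and $\mathrm{Var}\,\hat R(w)\lesssim m/n$. Values on different base cubes are independent, so $\hat R$ has cost 1.

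Now estimate $\bar\mu$, $\bar f/\bar u$, $G_k$ and $G_kG_l'$ by substituting these estimates, with separate folds for separate factors. The same folds serve for all levels. Denote the first estimate by $\hat\mu$ and the third by $\hat G_k$. Then $\hat G_k$ has cost $\max(1,k/n)$. By (A.5), each retained product has cost $O(k_*/n)$.

**Step 5: Estimating the integrals.** For an estimated weight $G$ of cost $\Lambda$, use another fold to form

$$T(G)=\frac1n\sum_iG(W_i)\mathbb 1_z(Z_i)\{\Xi_i-\hat\mu(W_i)\}.$$

Its mean is within $O(n^{-2})$ of the corresponding term of (A.3). Define $v_k=\mathbb ET(\hat G_k)$. Each term of $\mathbb E\hat G_k$ contains a factor $\Delta_kf$ or $\Delta_ku$, so

$$v_k=\int G_k\tilde q+O(k^{-a}n^{-2}).\tag{A.6}$$

Let $J\|h\|_2^2=1$ and condition on the other folds. The conditional variance of $h^\top T(G)$ is $\lesssim n^{-1}\int G^2\{1+(h^\top\hat\mu)^2\}$, which has mean $O(\Lambda/n)$. The conditional mean is the integral of $G\,h^\top(q-u\hat\mu)$, a function of cost $\Lambda$. Hence $\mathrm{Var}(h^\top T(G))\lesssim\Lambda/n$.

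Split $T(G)=\sum_IT_I$ according to the base cube $I$ that contains $W_i$. The parts are independent. By rescaling, for every $h$,

$$\sum_I\mathbb E(h^\top T_I)^2\lesssim\frac{\Lambda J\|h\|_2^2}n+\frac{\|h\|_1^2\,\|\mathbb EG\|_\infty^2}m.\tag{A.7}$$

For small $\kappa$, the first term dominates in the two cases we need:

- If $h$ is a coordinate vector, use $J\gtrsim\epsilon_\infty^{-1/g}\ge n/m$.
- If $G=\hat G_k$ with $k\ge n$, use $\|h\|_1^2\le J\|h\|_2^2$ and $k^{-2a}\le m/n$.

The first term of (A.3) is estimated by $n^{-1}\sum_i\hat\mu(W_i)$. It satisfies the same bounds, with $G=1$.

**Step 6: Tail bounds.** Suppose independent variables $\xi_I$ have $\sum\mathbb E\xi_I^2\le\mathsf v$. Truncate each at $\pm\sqrt{\mathsf v/Q}$. This moves the mean of the sum by at most $\sqrt{\mathsf vQ}$. By Bernstein's inequality, the truncated sum is within $4\sqrt{\mathsf vQ}$ of $\sum\mathbb E\xi_I$ with probability at least $1-2e^{-Q}$.

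Applied to $h^\top T_I$ with $G=\hat G_k$, this proves (ii). Every retained term other than those indexed by $\mathcal K$ has cost $O(k_*/n)$. For its coordinates, (A.7) is therefore $O(t^2)$. There are $O(\log^2n)$ such terms. Taking $Q=10\log n$ and a union bound proves (i). ∎

#### Proof of Lemma 2

For each parent $I$, let $\Gamma_I$ be the vector formed by an orthonormal basis of the functions in $\mathcal D_k$ supported on $I$. It has bounded dimension, and $\|\Gamma_I(w)\|_2\lesssim\sqrt k$. Put

$$H_I=\int q\,\Gamma_I^\top,\qquad \Sigma=\sum_Ie^{-2nP(W\in I)}H_IH_I^\top,\qquad v^\circ=\int\Upsilon_kq .$$

The exponential factors are bounded below, because $k\ge n$. So $h^\top\Sigma h$ is comparable to the squared norm of the projection of $h^\top q$ on $\mathcal D_k$. Smoothness of $q$ gives the bound on $\Sigma_{jj}$, and Cauchy–Schwarz gives the bound on $h^\top v^\circ$. Equations (A.4) and (A.6) give the bound on $v_k-v^\circ$, since $n^{-2}\le t\le A$.

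Take a new fold. If it has exactly one unit in $I$, let $\tilde H_I=n^{-1}\mathbb 1_z(Z)\Xi\,\Gamma_I(W)^\top$ for that unit. Otherwise let $\tilde H_I=0$. Then $\mathbb E\tilde H_I=e^{-nP(W\in I)}H_I$. With an independent copy $\tilde H_I'$, the matrix $\tilde\Sigma=\sum_I\tilde H_I\tilde H_I'^\top$ is unbiased for $\Sigma$.

Its summands are independent and have the form $c_I\Xi\,\Xi'^\top$. The scalar $c_I$ depends only on the instruments and covariates. It is $O(k/n^2)$, and it is nonzero with probability $O(n^2/k^2)$.

We use the matrix Bernstein inequality [25, Thm. 1.6]. For independent centered $J\times J$ matrices $E_I$ of norm at most $R$, with $\|\sum\mathbb EE_IE_I^\top\|$ and $\|\sum\mathbb EE_I^\top E_I\|$ at most $\mathsf v$, it states that

$$P\Big(\big\|\textstyle\sum_IE_I\big\|_{\rm op}\ge x\Big)\le2J\exp\Big(-\frac{x^2/2}{\mathsf v+Rx/3}\Big).$$

By (A.1), we may take $R\lesssim J\eta^2$ and $\mathsf v\lesssim J^2\eta^2$. As $\eta\le1$, the operator norm bound follows.

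For $h,h'\in\mathcal H_S$, (A.1) shows that the size of each summand of $h^\top\tilde\Sigma h'$ and the total variance are both $O(\eta^2J/S^2)$. The set $\mathcal H_S$ has at most $(2J)^S$ extreme points. The scalar Bernstein inequality and a union bound over pairs of extreme points give the second bound. ∎

#### Proof of Lemma 3

If $\mathcal K$ is empty, which includes the case $t=\epsilon_\infty$, Lemma 1(i) suffices. Otherwise the nuisances are rough, and so $s<1/2$.

With rough nuisances, $K=k_*$ at $t=\epsilon_\infty$. This and (A.2) give

$$U(\epsilon_2)\le1,\qquad V(\epsilon_2)\le1,\qquad U(\epsilon_\infty)=\epsilon_\infty^{1/g},\qquad V(\epsilon_\infty)=\epsilon_\infty^{\chi}.\tag{A.8}$$

Here we used $V^2=t^{-1/g}K^{1+4b}/n^2$ for $a\le1/4$, and $V=k_*^{-2a}/t\le n^{-1/2}/t$ for $a>1/4$. Both $U$ and $V$ are multiples of powers of $t$, so they are at most 1 on $[\epsilon_2,\epsilon_\infty]$.

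For $k\in\mathcal K$, monotonicity in $k$ gives

$$A^2B^2\eta^2\lesssim JUt^4,\qquad A^2\eta\le Vt^2,\qquad A^2\le t\le AB.\tag{A.9}$$

The inequality $A^2\le t$ follows from the second one, because $\eta>t$ and $V\le1$.

**Ridge correction.** Since $F^2\preceq\hat\Sigma/\tau$, we have $\|F_j\|_2^2\lesssim B^2/\tau=t^2/\eta^2$. By Lemma 1(ii), each coordinate of $Fv_k$ is estimated with error $\lessapprox t$.

Since $\Sigma\in\mathcal M$, Lemma 2 gives $\|\hat\Sigma-\Sigma\|_{\rm op}\lessapprox J\eta$. Also $\|I-F\|_{\rm op}\le1$ and $(I-F)\hat\Sigma(I-F)\preceq\tau I$. Therefore

$$\begin{aligned}\|(I-F)v_k\|_2^2&\lesssim A^2\|(I-F)\Sigma(I-F)\|_{\rm op}+JA^4\\&\lessapprox A^2\tau+JA^2\eta\ \lesssim\ Jt^2(U+V).\end{aligned}$$

So the number of coordinates of $(I-F)v_k$ larger than $t$ in absolute value is $\lessapprox J(U+V)$.

**Exhaustive correction.** We have $S\ge J\max(U,V^2)$. Also $S\lesssim J(U+V^2)$, because $JU\asymp K/k_*>1$. By (A.9), $\eta\sqrt{J/S}\le t^2/A^2\le1$. Lemma 2 then gives $A^2\|\hat\Sigma-\Sigma\|_{(S)}\lessapprox t^2$. By the minimax theorem,

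$$\begin{aligned}\min_{e\in\mathcal E}\|v_k-e\|_{(S)}&=\max_{h\in\mathcal H_S}\Big\{h^\top v_k-C_1A\sqrt{h^\top\hat\Sigma h}\Big\}\\&\lesssim A\|\hat\Sigma-\Sigma\|_{(S)}^{1/2}+A^2\ \lessapprox\ t .\end{aligned}$$

Next we construct the cover. The rows $m_j$ of $C_1A\hat\Sigma^{1/2}$ have norm at most $R=C_1^2AB$. Given $\|p\|_2\le1$, start from $p'=0$. Whenever $|m_j^\top(p-p')|>t$ for some $j$, add $\pm tm_j/R^2$ to $p'$, with the sign of that discrepancy. Each step reduces $\|p-p'\|_2^2$ by at least $t^2/R^2$. So there are at most $R^2/t^2$ steps, and the possible endpoints give a cover with $\log|\mathcal L|\le(R^2/t^2)\log(2J+1)$.

On $\mathcal H_S$ we have $\|h\|_2^2\le1/S$. Condition on $\tilde\Sigma$. By Lemma 1(ii) and (A.9), with high probability all the chosen statistics have error $\lessapprox\eta AB/(t\sqrt S)\lesssim t$.

Let $e^*\in\mathcal L$ be nearest to $v_k$ in $\|\cdot\|_{(S)}$, and let $\hat e$ be the output. Using the vector $h$ chosen for this pair,

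$$\|\hat e-e^*\|_{(S)}\le2\max_h|h^\top e^*-\hat T_k(h,Q)|\lessapprox t .$$

Hence $\|\hat e-v_k\|_{(S)}\lessapprox t$, and fewer than $S$ coordinates have a larger error.

For either correction, each exceptional coordinate affects one outcome cube, of volume $O(1/J)$. Summing over both values of $z$ and the $O(\log n)$ levels finishes the proof. ∎

#### Proof of Theorem 1

Work on the event that Lemma 3 holds for every $t_i$. Its complement contributes $O(1/n)$ to the risk, as the output is bounded.

Fix $y$ and call $i$ *bad* if $|\hat\Psi_{t_i}(y)-\Psi(y)|>\ell_nt_i$. Index 0 is not bad. Before the first bad index, each interval contains $\Psi(y)$, so by induction $|\tilde\Psi_i(y)-\Psi(y)|\le\ell_nt_i$. If $i$ is the first bad index, the remaining moves total at most $2\ell_nt_{i-1}$. The final error is then at most $6\ell_nt_i$.

This gives the bound for $r=\infty$, and for all $r$ when the nuisances are not rough. In the other cases, the last function $\tilde\Psi$ satisfies

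$$\|\tilde\Psi-\Psi\|_{L_r}\lessapprox\epsilon_2+\max_i\ t_i\{U(t_i)^{1/r}+V(t_i)^{j/r}\},$$

with $j=2$ for ELTE and $j=1$ for RLTE. A power of $t$ is largest at an endpoint of $[\epsilon_2,\epsilon_\infty]$, so (A.8) gives the stated rates. Truncation and normalization change the error by at most a constant factor, because $\int\Psi\ge1/L$.

With rough nuisances, $t^4U(t)$ and $t^2V(t)$ are decreasing in $t$. Together with (A.8), this gives the assertions for $r\le4$ and $r\le2$.

All grids have polynomial size. To compute the final integral, store each $\hat\Psi_{t_i}$ as a step function on a dyadic grid of polynomially small mesh. Since $\Psi$ is Hölder, this adds only $O(1/n)$ to the error bounds. So RLTE is polynomial-time. ∎

### A.2 Proofs for Sec. 4

**A family of hard distributions.** Fix a small $t$. Divide $[0,1]^D$ into $k\asymp t^{-1/s}$ equal cubes $I$, with $k\ge t^{-1/s}$. Divide $[0,1]^d$ into $J\lesssim t^{-1/g}$ equal cubes.

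Let $\varphi_I(w)$ and $\omega_j(y)$ be copies, on these cubes, of fixed nonzero bumps $\varphi$ and $\omega_0$. We take the bumps to be sufficiently smooth piecewise polynomials, bounded by 1, odd about the center, and supported in the middle third of each coordinate. For $\lambda_I\in\{\pm1\}$ and $\sigma_j\in\{-1,0,1\}$, put

$$\lambda=\sum_I\lambda_I\varphi_I,\qquad\omega=\sum_j\sigma_j\omega_j,\qquad A=c_0k^{-a},\qquad B=c_0k^{-b},$$

where $c_0$ is a small constant. With $\theta_0^0=1/4$ and $\theta_1^0=1/2$, define

$$u_z=\frac{1+(2z-1)A\lambda}2,\qquad\theta_z(w,y)=\theta_z^0+\frac{B\lambda(w)\omega(y)}{1+(2z-1)A\lambda(w)},$$

and $p(X=0,y\mid z,w)=1-\theta_z^0$.

This law satisfies Assumption 1. Let units be always-takers, compliers and never-takers with probabilities $\frac14,\frac14,\frac12$, independently of $(W,Z)$. Given $W=w$, let $Y_{X=1}$ have density $4\theta_0(w,\cdot)$ for always-takers and $4(\theta_1-\theta_0)(w,\cdot)$ for compliers. Let all other potential outcomes be uniform. Then

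$$\psi=1-t'\omega,\qquad t'=8AB\int\frac{\varphi^2}{1-A^2\varphi^2}\asymp t,\tag{A.10}$$

whatever the signs $\lambda_I$. Assumptions 2 and 3 hold for small $c_0$, by the scaling of the bumps.

Let $P_0$ be the law with $A=B=0$. Under $P_0$, the variables $W$, $Y$ and $(Z,X)$ are independent. For $W\in I$,

$$\frac{dP}{dP_0}=1+\lambda_I\varphi_I(W)\Big\{A(2Z-1)+\frac{BX\omega(Y)}{\theta_Z^0}\Big\}.\tag{A.11}$$

Let $\bar P_\sigma$ be the law of the whole sample, averaged over independent uniform signs $\lambda_I$.

**Lemma A.1 (Changing one sign).** *Suppose $k\ge n$ and $\sigma$ has $S$ nonzero entries. Let $\sigma'$ reverse one of them. The squared Hellinger distance between $\bar P_\sigma$ and $\bar P_{\sigma'}$ is at most a constant, not depending on $c_0$, times*

$$\frac{n^2}{kJ}B^2\Big(A^2+B^2\frac{S-1}J\Big).$$

*Proof.* Condition on the assignment of units to covariate cubes. It has the same law under both hypotheses, and given it the cubes are independent.

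In a cube with $N$ units, write (A.11) as $1+\lambda_Ie_\pm$ with $e_\pm=e'\pm e''$, where $e''$ is the reversed term. Under $P_0$, the functions $e'$ and $e''$ are centered and orthogonal. Also $\|e''\|^2\lesssim B^2/J$, $\|e'\|^2\lesssim A^2+B^2(S-1)/J$ and $|e_\pm|\le1/2$. The two likelihood ratios are

$$L_\pm=\tfrac12\prod_i(1+e_{\pm,i})+\tfrac12\prod_i(1-e_{\pm,i})\ge2^{-N}.$$

Put $x=\|e'\|^2+\|e''\|^2\le1/4$ and $y=\|e'\|^2-\|e''\|^2$. Then

$$\mathbb E_0\frac{(L_+-L_-)^2}{L_-}\le2^{N+1}\sum_{l\ge2\text{ even}}\binom Nl(x^l-y^l)\le2\cdot4^N\,\mathbb 1\{N\ge2\}\,(x^2-y^2).$$

Finally, $x^2-y^2=4\|e'\|^2\|e''\|^2$ and $\mathbb E[4^N\mathbb 1\{N\ge2\}]\lesssim(n/k)^2$. Squared Hellinger distance is at most the chi-square divergence and is subadditive over products. Summing over the $k$ cubes proves the lemma. ∎

#### Proof of Theorem 2

Give $\sigma_1,\dots,\sigma_S$ independent uniform signs, and set the other entries to zero. If the bound in Lemma A.1 is small, each of these $S$ cubes contributes $\gtrsim t/J$ to the expected absolute error. This is Assouad's argument. Hölder's inequality on the union of the cubes gives

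$$\inf_{\hat\psi}\mathfrak R_r(\hat\psi)\gtrsim t(S/J)^{1/r}.$$

The bound in Lemma A.1 is $O(c_0^4)$ for each of the following choices.

| $t$ | $J$ | $S$ | Lower bound |
|---|---|---|---|
| $n^{-2s/(1+2s)}$ | $1$ | $1$ | $t$ |
| $n^{-2s/(1+4b+s/g)}$ | $\asymp t^{-1/g}$ | $J$ | $t$ |
| $n^{-2s/(1+2s+s/g)}$ | $\asymp t^{-1/g}$ | $\lceil Jt^{2\chi}\rceil$ | $t^{1+\min\{2\chi,1/g\}/r}$ |

The last row uses $A/B\asymp t^\chi$.

A row is needed only when $t\ge n^{-g/(2g+1)}$, that is, when $t^{-2-1/g}\le n$. Every row has $n^2\le t^{-2-1/g-1/s}$, so in that case $k\ge n$, as Lemma A.1 requires.

For the remaining term, take $t=n^{-g/(2g+1)}$ and $S=J\asymp t^{-1/g}$. Modify $P_0$ only by giving treated compliers the density $1+c_0t\omega$. Reversing one sign has squared Hellinger distance $O(c_0^2nt^2/J)=O(c_0^2)$, and the same argument applies. ∎

#### Proof of Corollary 1

Only the rough case needs proof. Take $t=\epsilon_\infty$ and $S=J\asymp t^{-1/g}$, with outcome cubes of side at least $3h_n$. On the support of $\omega_j$, the estimator can be computed after erasing all outcomes outside cube $j$. The other bumps integrate to zero, so the erased data have the law they would have if only $\sigma_j$ were nonzero. Lemma A.1 with $S=1$ gives the bound $O(c_0^4)$ for each sign. Each cube therefore contributes $\gtrsim t/J$ to the $L_1$ risk. ∎

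#### Proof of Theorem 3

Put $\zeta=g\chi$ and choose $0<\delta<\min(c/3,1/2)$. We are given a graph from PDS($\zeta$) with this $\delta$. Let $\vartheta=\frac12M^{\zeta-1/2}$ be its excess edge probability.

Set $t=M^{-g}$. Let $J$ be the least $d$th power that is at least $4M$, and let $k$ be the least $D$th power that is at least $t^{-1/s}$. Put $n=\lfloor M^{-\delta}\sqrt{Mk}/t\rfloor$. By (1),

$$k\ge M/t^2,\qquad M\le n\le k,\qquad \frac{n^2}k\le\frac{M^{1-2\delta}}{t^2},\qquad \epsilon_\infty\lesssim tM^\delta .\tag{A.12}$$

Also $A^2\asymp tM^{-\zeta}$ and $B^2\asymp tM^\zeta$. We will generate, in polynomial time, a sample within $o(1)$ in total variation of $\bar P_\sigma$, where $\sigma_j=\mathbb 1\{j\in\mathcal S\}$.

**Step 1: Padding the graph.** Add $J-M$ vertices, and include each new edge with probability $1/2$. Draw $J'=S+\mathrm{Bin}(J-S,1/2)$, which is at least $M$ with probability $1-o(1)$. Mark the original vertices and $J'-M$ of the new ones. Then permute all vertices at random.

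Up to $o(1)$ in total variation, the following holds given the new position of $\mathcal S$. Edges and marks are all independent. Vertices of $\mathcal S$ are marked with probability 1, and other vertices with probability $1/2$.

**Step 2: Reducing the sample to signs.** Give each unit a uniformly random covariate cube $I$ and an independent label $j$. The label is 0 with probability $1/2$ and is otherwise uniform on $\{1,\dots,J\}$. Suppose that the unit also has a sign $\xi$ of mean $\lambda_I\rho_j$, where

$$\rho_0=2A,\qquad\rho_j=8B\,\mathbb 1\{j\in\mathcal S\}\quad(j\ge1).$$

Generate its observation as follows.

- If $j=0$, draw from $P_0(\cdot\mid W\in I)$, reweighted by $1+\xi\varphi_I(W)(2Z-1)$.
- If $j\ge1$, draw from $P_0(\cdot\mid W\in I,\ Y\in\text{cube }j)$, reweighted by $1+\xi\varphi_I(W)X\omega_j(Y)/(4\theta_Z^0)$.

Both weights lie in $[0,2]$, have mean one, and do not involve $\mathcal S$. Averaging over $j$ and $\xi$ gives exactly (A.11). So it suffices to generate the signs.

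After averaging over $\lambda_I$, the signs of the units in cube $I$ have the following density relative to uniform signs:

$$\sum_{T\text{ of even size}}\ \prod_{i\in T}\rho_{j_i}\xi_i .\tag{A.13}$$

Here $T$ ranges over sets of units in that cube.

**Step 3: Keeping only pairs.** With probability $1-o(1)$, every cube contains $N_I\le\log n$ units. On this event, replace (A.13) by

$$1+\sum_{i<i'}\rho_{j_i}\rho_{j_{i'}}\xi_i\xi_{i'},\tag{A.14}$$

which is at least $1/2$. The chi-square divergence in one cube is at most $2\sum_{|T|\ge4}\prod_{i\in T}\rho_{j_i}^2$.

For a random label, $\mathbb E\rho_j^2\lesssim A^2+B^2S/J\lesssim t$. By (A.12), the expected sum of these bounds over all cubes is at most

$$2k\sum_{l\ge4}\frac{\{O(nt/k)\}^l}{l!}\lesssim\frac{n^4t^4}{k^3}\le\frac{M^2}k\le M^{1-2g}\to0 .$$

So the replacement costs $o(1)$ in total variation.

To draw from (A.14) when $N_I\ge2$, select a pair of units uniformly. If their labels are $j$ and $j'$, draw the product of their signs from a $\pm1$ coin of mean $\binom{N_I}2\rho_j\rho_{j'}$. Choose all the signs uniformly subject to that product. When $N_I=1$, use a uniform sign.

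Coins with labels $\{0,0\}$ have a known mean. Assign the other coins as follows.

- For distinct $j,j'\ge1$, coins with labels $\{j,j'\}$ go to the edge indicator of that pair.
- Coins with labels $\{0,j\}$ or $\{j,j\}$ go to the mark of vertex $j$.

Each group of coins must have known means if its pair or vertex lies in $\mathcal S$, and must be fair otherwise.

The expected number of cubes with $N_I\ge2$ is at most $n^2/k$. By Markov's and Chernoff's inequalities, with probability $1-o(1)$, each label pair with $j,j'\ge1$ is selected $\lessapprox1+n^2/(kM^2)$ times. Likewise each pair $\{0,j\}$ is selected $\lessapprox1+n^2/(kM)$ times. So the sum of the squared known means in an edge group is

$$\lessapprox B^4\Big(1+\frac{n^2}{kM^2}\Big)\lesssim\vartheta^2(M^{1-2g}+M^{-2\delta}).$$

In a vertex group, it is at most this plus a term $\lessapprox t^2+M^{-2\delta}$.

**Step 4: Generating a group from one bit.** Each group has its own bit. The bit has success probability $1/2+\vartheta'$ in the planted case and $1/2$ otherwise, where $\vartheta'=\vartheta$ for edges and $\vartheta'=1/2$ for marks. By Step 3 and $\vartheta\le1/2$, the known means $x_i$ satisfy $\sum x_i^2\le\vartheta'^2M^{-c'}$ for some $c'>0$.

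Let $R_0$ be the law of fair coins and $R_1$ the law of coins with means $x_i$. Let $E=\{|\sum_ix_i\xi_i|\le\vartheta'/8\}$. By Hoeffding's inequality, $E$ fails with probability $\exp(-\Omega(M^{c'}))$ under both laws. On $E$ we have $|\log(dR_1/dR_0)|\le\vartheta'/4$. Thus $\ell=(dR_1/dR_0-1)\mathbb 1_E$ satisfies $|\ell|\le\vartheta'$.

By rejection sampling, draw from the law proportional to $\{1+\ell/(2\vartheta')\}R_0$ if the bit is 1, and from the law proportional to $\{1-\ell/(2\vartheta')\}R_0$ if it is 0. Stop after $M$ attempts. The normalizing constants differ from 1 by a superpolynomially small amount.

Averaging over the bit gives $R_0$ in the unplanted case and $(1+\ell)R_0$, hence $R_1$, in the planted case, up to superpolynomially small errors. There are $O(M^2)$ groups, and their bits are independent given $\mathcal S$. This completes the simulation.

**Step 5: Recovering the planted set.** Apply the estimator to the simulated sample. Every component of $\bar P_\sigma$ lies in $\mathcal P$ and has the same target, $\psi=1-t'\sum_{j\in\mathcal S}\omega_j$. By (A.12) and $\delta<c/3$, the assumed risk is

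$$O\big(M^{-c+2\delta}t^{1+\chi/r}\big)=o\big(t(S/J)^{1/r}\big).$$

Truncate $\hat\psi$ to $[0,2]$, which does not increase its error. Include $j$ in $\hat{\mathcal S}$ when

$$\int(1-\hat\psi)\,\omega_j\ge\frac{t'}2\int\omega_j^2 .$$

Polynomially many random evaluations give all these integrals to within $o(t/J)$. By Hölder's inequality, each misclassified vertex contributes $\gtrsim t^r/J$ to $\|\hat\psi-\psi\|_{L_r}^r$. By Markov's inequality, at most $S/10$ vertices are misclassified, with probability tending to one. Undoing the permutation and discarding the added vertices refutes PDS($\zeta$). ∎

**Remark A.1 (Perfect compliance).** The submodel $X=Z$ lies in $\mathcal P$, so Thm. 1 applies to it. For the lower bounds, make every unit a complier, and take $\theta_0\equiv0$ and $\theta_1^0=1$. Since $\varphi$ is odd, (A.10) holds with 1 in place of the factor 8. Equation (A.11) holds with $X/\theta_Z^0$ read as $X$. The rest of Sec. A.2 is unchanged.
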